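# Cutoff and Optimal Mixing for Edge Covers in All Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bezáková and Rummler proved that the Glauber dynamics for uniform edge covers mixes in polynomial time when all degrees are at most three. We determine its mixing time on all simple graphs without isolated vertices. If the graph has $m$ edges, of which $m_0\to\infty$ are not pendant, the chain mixes in $\Theta(m\log m_0)$ steps and has cutoff with a window of $O(m)$ steps. No constant depends on the degrees. For edge weights in $[\lambda,1]$ we prove the mixing bound $O(\lambda^{-4}\log(2/\lambda)\,m\log(2m/\lambda))$, but not cutoff.

## 1 Introduction

A set of edges is an *edge cover* if it touches every vertex of the graph. The simplest way to sample one is the Glauber dynamics, which repeatedly picks a random edge and resamples it given all the others. Bezáková and Rummler [2] bounded the mixing time of this chain by $O(n^6(n+\log\delta^{-1}))$ on $n$-vertex graphs of maximum degree three. We remove the degree restriction, find the order of the mixing time, and show that convergence is abrupt.

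Polynomial-time algorithms are known for all graphs. Bubley and Dyer [3] gave a sampler for formulas in which each variable occurs at most twice, and these include edge covers. Deterministic approximation schemes appear in [13,14], and Huang, Lu, and Zhang [11] analyzed a chain on half-edges.

For the Glauber dynamics, the closest result is due to Chen, Liu, and Vigoda [8]. They proved a mixing bound of $C(\Delta,\lambda)\,n\log n$ for maximum degree $\Delta$ and edge weight $\lambda$, and Chen and Gu [7] extended it to $b$-edge covers. The spectral independence bound of Chen, Chen, and Zhang [5] gives relaxation time $O(\Delta m)$ for uniform edge covers. For matchings, Miao and Yin [18] obtained $O(m\log^2 n)$ mixing at fixed activity on all graphs. Their general criterion also carries two logarithmic factors. These results do not address cutoff.

Cutoff for Glauber dynamics is known for spin systems on lattices under spatial mixing assumptions; see [15,21]. Salez [20] derived cutoff from curvature conditions. Pedrotti and Salez [19] showed that the mixing window is bounded if the law of the chain satisfies a Poincaré inequality uniformly in time.

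The difficulty for uniform edge covers is that they are a borderline case: in the standard coupling, a disagreement can create new disagreements as fast as it disappears. We first prove a maximum principle which shows that the transition probabilities from neighboring covers become almost equal in ratio, uniformly in the graph. A small local gain then gives a pointwise gradient estimate. This estimate yields an entropy inequality at all times, which proves cutoff and also locates it.

For weighted covers we return to canonical flows. As in [2], we pair edges at vertices and allow non-alternating paths. Random marks on the half-edges make this possible for all degrees, and they keep the paths short.

Call an edge *free* if both of its endpoints have degree at least two. The other edges are pendant and belong to every cover. Let $P$ be the Glauber dynamics and $\pi$ its stationary distribution. Let $\tau_x(\delta)$ be the mixing time from $x$, and $\tau(\delta)=\max_x\tau_x(\delta)$. Put
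$$t_x=\min\{k\ge0: P^{2k}(x,x)\le 2\pi(x)\},\qquad t_*=\max_x t_x .$$
We prove the following two theorems.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $G$ be a simple graph without isolated vertices, with $m$ edges of which $m_0\ge1$ are free. The Glauber dynamics for uniform edge covers satisfies, for every cover $x$ and every $\delta\in(0,1)$,*
$$t_x-Cm\log\frac2{1-\delta}\ \le\ \tau_x(\delta)\ \le\ t_x+Cm\log\frac2\delta, \tag{1}$$
*and*
$$\tfrac12m\log m_0-Cm\ \le\ t_*\ \le\ Cm\log(2m_0). \tag{2}$$
*In particular, along every sequence of such graphs with $m_0\to\infty$, and for every fixed $\delta\in(0,1)$, we have $\tau(\delta)=t_*+O_\delta(m)=\Theta(m\log m_0)$. Thus the chain has cutoff.*

**Theorem 2.** *Let $G$ be a simple graph with $m\ge1$ edges and no isolated vertices. Let $0<\lambda\le1$, and give each edge a weight $\lambda_e\in[\lambda,1]$. The Glauber dynamics for $\pi(x)\propto\prod_{e\in x}\lambda_e$ satisfies, for $\delta\in(0,1)$ and an absolute constant $C$,*
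$$\tau(\delta)\le C\lambda^{-4}\log\frac2\lambda\cdot m\log\frac{2m}{\lambda\delta}.$$

To our knowledge, cutoff is new even for general 3-regular graphs. The constants in Theorem 1 are large, and we have not optimized them. The coefficient $1/2$ in (2) is attained when every non-leaf vertex is adjacent to a leaf, since the chain is then a slowed-down walk on a hypercube.

We do not claim that the exponent $4$ in Theorem 2 is optimal, but it cannot be lowered below $2$. Indeed, on a 4-cycle with all weights $\lambda$, every route between the two perfect matchings visits the full edge set, which has probability at most $\lambda^2/2$.

## 2 Preliminaries

**Problem definition.** To allow conditioning, we use slightly more general *instances*. An instance consists of a simple graph $G=(V,E)$, a set $U\subseteq V$ of non-isolated vertices, and weights $\lambda_e\in[\lambda,1]$. A *cover* is a set $x\subseteq E$ that touches every vertex of $U$. We write $\Omega$ for the set of covers, and $\pi(x)\propto\prod_{e\in x}\lambda_e$. Both theorems concern $U=V$.

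Conditioning on one edge gives another instance. We delete the edge and, if it is conditioned to be present, remove its endpoints from $U$. We write $x-e$ for $x\setminus\{e\}$, and $x\oplus e$ for $x$ with $e$ flipped. Logarithms are natural, and $O(\cdot)$ hides only absolute constants.

**Markov chain Monte Carlo.** Let $d_x(k)=d_{tv}(P^k(x,\cdot),\pi)$, so that $\tau_x(\delta)=\min\{k:d_x(k)\le\delta\}$. Suppose $P$ is reversible, with eigenvalues $1=\sigma_1>\sigma_2\ge\dots\ge0$ and eigenfunctions $\varphi_i$ orthonormal in $L^2(\pi)$. Then
$$\chi_x(k):=\operatorname{Var}_\pi\frac{P^k(x,\cdot)}{\pi}=\frac{P^{2k}(x,x)}{\pi(x)}-1=\sum_{i\ge2}\sigma_i^{2k}\varphi_i(x)^2,\qquad 4d_x(k)^2\le\chi_x(k). \tag{3}$$
So $\chi_x$ is non-increasing, and $t_x$ is the first $k$ with $\chi_x(k)\le1$.

Let $\operatorname{Ent}_\nu F=\mathbb E_\nu[F\log F]-\mathbb E_\nu F\log\mathbb E_\nu F$. We use two facts from Diaconis and Saloff-Coste [9].

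* If $P$ is as above and $\operatorname{Ent}_\pi f^2\le\Lambda\langle f,(I-P)f\rangle_\pi$ for all $f$, then
$$\tau(\delta)=O\big(\Lambda(\log\log(3/\pi_{\min})+\log(2/\delta))\big). \tag{4}$$
* On two points with probabilities $a$ and $1-a$, every function $\phi$ satisfies
$$\operatorname{Ent}\phi^2\le \frac{\log((1-a)/a)}{1-2a}\,a(1-a)(\phi(1)-\phi(0))^2, \tag{5}$$
where the fraction is read as $2$ when $a=1/2$.

We also use the elementary *comparison principle*. Let $\mathcal A$ be a matrix with nonnegative off-diagonal entries, and suppose $u'=\mathcal Au$ and $v'\ge\mathcal Av$. If $v\ge u$ at some time, then $v\ge u$ at all later times.

## 3 Results

We prove Theorem 1 in Sections 3.1–3.3 and Theorem 2 in Sections 3.4–3.5.

### 3.1 The Markov Chain and Its Transitions

From a cover $x$, the chain makes the following step.

1. Pick $e\in E$ uniformly at random.
2. With probability $\lambda_e/(1+\lambda_e)$, move to $x\cup\{e\}$.
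3. Otherwise, move to $x-e$ if this is a cover, and stay at $x$ if it is not.

For unit weights this is the chain of [2]. It is irreducible, since every cover communicates with $E$. It is an average of orthogonal projections in $L^2(\pi)$, so it is reversible and has nonnegative eigenvalues.

A *transition* is a pair $\alpha=(x,e)$ with $e\in x$ and $x,x-e\in\Omega$. Its *ends* are $x$ and $x-e$. We write $\alpha\ni y$ if $y$ is an end of $\alpha$, and $y\sim z$ if $y$ and $z$ are the two ends of a transition. For a function $f$ on $\Omega$, put
$$\nabla f(x,e)=f(x)-f(x-e),\qquad \bar f(x,e)=f(x)+f(x-e).$$

**Lemma 1.** *In any instance, let $a_e=\pi(\{x:e\notin x\})$. If $a_e>0$, then $\lambda^2/5\le a_e\le1/(1+\lambda)$.*

*Proof.* Adding $e$ is injective on the covers that omit it, so $1-a_e\ge\lambda a_e$. If $a_e>0$, every endpoint of $e$ in $U$ has another edge; fix one for each. Adding these edges and deleting $e$ is an at most 4-to-1 map from covers containing $e$ to covers omitting it. It multiplies weights by at least $\lambda^2$. Hence $a_e\ge\lambda^2(1-a_e)/4$. ∎

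**Continuous time.** Until the end of Section 3.3, we take $U=V$ and unit weights. Let
$$Lf(x)=\sum_{y\sim x}(f(y)-f(x)),\qquad H_t=e^{tL},\qquad \Gamma f(x)=\sum_{y\sim x}(f(y)-f(x))^2 .$$
Then $P=I+L/(2m)$, and $H_t$ is symmetric. For a transition $(x,e)$, define
$$N(x,e)=\{j\ne e:(x-e)\oplus j\in\Omega\},\qquad B(x,e)=\{g\in x-e: x-g\in\Omega,\ x-e-g\notin\Omega\}.$$
Apart from $e$, the edges that can be flipped at $x-e$ are those of $N(x,e)$. The edges that can be flipped at $x$ are those of $N(x,e)\cup B(x,e)$.

If $g\in B(x,e)$, then $e$ and $g$ are the only edges of $x$ at some endpoint of $e$. Therefore
$$|B(x,e)|\le2,$$
whatever the degrees of $G$. Define two operators on functions of transitions:
$$\mathcal A^\pm u(x,e)=\sum_{j\in N(x,e)}\big(u(x\oplus j,e)-u(x,e)\big)-2u(x,e)\pm\sum_{g\in B(x,e)}u(x,g).$$
Both are symmetric matrices. Subtracting $Lf(x-e)$ from $Lf(x)$ gives $\nabla L=\mathcal A^-\nabla$. Hence, with $K_t=e^{t\mathcal A^-}$,
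$$\nabla H_tf=K_t\nabla f,\qquad |K_t|\le e^{t\mathcal A^+}\ \text{ entrywise}. \tag{6}$$
Commutation relations of this kind are familiar from birth–death processes [4].

### 3.2 Decay of Gradients

**A maximum principle.** We first compare the values of $H_th$ at the two ends of a transition.

**Lemma 2.** *Let $h\ge0$ be nonzero, let $h_t=H_th$, and put $\rho_t(x,e)=h_t(x-e)/h_t(x)-1$.*

*(a) For $t\ge1$ we have $|\rho_t|\le3/\sqrt t$.*

*(b) If $h>0$ and $|\rho_0|\le1/4$, then $-1/2<\rho_t<1$ for all $t\ge0$.*

*Proof.* By approximation we may assume $h>0$. Write $\rho=\rho_t(x,e)$. Differentiating gives
$$\rho'=\sum_{j\in N(x,e)}\frac{h_t(x\oplus j)}{h_t(x)}\big(\rho_t(x\oplus j,e)-\rho\big)-2\rho-\rho^2-(1+\rho)\sum_{g\in B(x,e)}\rho_t(x,g).$$
The first sum is nonpositive at a transition that maximizes $\rho_t$, and nonnegative at one that minimizes it.

Since $\rho_t>-1$ everywhere, a maximizer satisfies $\rho'\le2-\rho^2$. If the maximum reached $t+1/t$ for the first time, we would have $\rho'\le-t^2-t^{-2}<(t+1/t)'$, which is impossible. Thus $-1<\rho_1<2$.

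Next, fix $t_0\ge0$ and $s_0\ge1$. For $t\ge t_0$ put
$$s=\sqrt{s_0^2+(t-t_0)/2},\qquad a=\frac1{s-1/2},\qquad b=\frac1s .$$
Then $s'=1/(4s)$, $b=2a/(2+a)$, and $a=2b/(2-b)$. We claim that if $-b<\rho_t<a$ holds everywhere at time $t_0$, then it continues to hold.

Consider the first time at which it fails. If $\rho=a$ at some transition, then
$$\rho'\le-2a-a^2+2(1+a)b=-\frac{a^3}{2+a}=-\frac{a^2}{2s}<-\frac{a^2}{4s}=a'.$$
If $\rho=-b$ at some transition, then
$$\rho'\ge2b-b^2-2(1-b)a=\frac{b^3}{2-b}\ge\frac{b^2}{2s}>\frac{b^2}{4s}=(-b)'.$$
Both are impossible, which proves the claim. Taking $(t_0,s_0)=(1,1)$ gives (a), and taking $(t_0,s_0)=(0,2)$ gives (b). ∎

**Weights on transitions.** The row sums of $\mathcal A^+$ are $|B(x,e)|-2$, and these may vanish. We obtain a strict loss by reweighting, in the spirit of the weighted coupling of Luby and Vigoda [16]. The loss has to survive a perturbation of the rates. Put $\theta=1/30$ and $\kappa=\theta^6$.

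**Lemma 3.** *Let $G$ be connected and not a triangle. There is a function $w$ on transitions, with values in $[1/2,1]$, such that for every transition $(x,e)$ and all numbers $c_j\in[1/2,2]$,*
$$\sum_{j\in N(x,e)}c_j\big(w(x\oplus j,e)-w(x,e)\big)+\sum_{g\in B(x,e)}w(x,g)-2w(x,e)\le-2\kappa. \tag{7}$$

*Proof.* Let $r(e)$ be the distance from $e$ to the nearest vertex of degree at least three in $G$. Thus $r(e)=0$ if an endpoint of $e$ is such a vertex, and $r(e)=\infty$ if there is none. The *level* of $(x,e)$ is given by the first rule that applies:

* level $0$ if an endpoint of $e$ has degree at least three in $x$;
* level $1+r(e)$ if $r(e)\le2$;
* level $4$ if $|B(x,e)|\le1$;
* level $5$ otherwise.

A *move* from $(x,e)$ is either a *flip* to $(x\oplus j,e)$ with $j\in N(x,e)$, or a *jump* to $(x,g)$ with $g\in B(x,e)$.

*At most six moves raise the level.* There are at most two jumps, so we count flips. At level 0, fix two further edges of $x$ at an endpoint of $e$; only flipping one of them can raise the level. At levels 1, 2, 3, and 5, no flip raises it. At level 4, the set $B(x,e)$ depends only on the edges incident with vertices within distance one of $e$. There are at most four such edges besides $e$.

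*If $|B(x,e)|=2$, some move lowers the level.* Both endpoints of $e$ have degree two in $x$, so the level is neither 0 nor 4. At level 1, add an absent edge at an endpoint of degree at least three. At levels 2 and 3, both edges adjacent to $e$ lie in $B(x,e)$, and we jump to one with smaller $r$.

At level 5, write $e=uv$ and take $g=uu'\in B(x,e)$. Since $x-g$ is a cover and $u'$ has degree at most two, $u'$ has exactly one further edge $g'$, and $g'\in x$. There are two cases.

* Suppose $x-g'\notin\Omega$. Then $B(x,g)=\{e\}$, so the jump to $(x,g)$ lowers the level.
* Suppose $x-g'\in\Omega$. The edge $g'$ does not meet $e$, since otherwise $G$ would be a triangle. Hence $g'\in N(x,e)$. The edge $g$ cannot be removed from $x-g'$, so $(x-g',e)$ has level 4.

Now set $w=1-\theta^{i+1}$ at level $i$. The left side of (7) is the sum of the changes in $w$ over all moves, with coefficients in $[1/2,2]$, minus $(2-|B(x,e)|)w(x,e)$. The raising moves contribute at most $12\theta^{i+1}$.

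If $|B(x,e)|\le1$, the total is at most $12\theta-(1-\theta)<-2\kappa$. Otherwise it is at most $12\theta^{i+1}-\frac12(\theta^i-\theta^{i+1})=-\frac52\theta^{i+1}\le-2\kappa$. ∎

**The pointwise estimate.** We now combine the two lemmas. Let $T_0=81/\kappa^2$.

**Lemma 4.** *There is an absolute constant $C_1$ such that, for every $G$, every transition $\alpha=(x,e)$, every $y\in\Omega$, and every $t\ge0$,*
$$\sum_{\beta\ni y}|K_t(\alpha,\beta)|\le C_1e^{-\kappa t}\big(H_t(x,y)+H_t(x-e,y)\big). \tag{8}$$

*Proof.* The continuous-time chain runs independently on the components of $G$. Accordingly, $K_t(\alpha,\cdot)$ is the product of the kernel $K_t$ of the component containing $e$ and the kernel $H_t$ of the remaining components. So we may assume that $G$ is connected.

Put $p_t=H_t(\cdot,y)$ and $u_t=e^{t\mathcal A^+}\bar p_0$. Since $\bar p_0(\beta)$ is the indicator of $\beta\ni y$, the left side of (8) is at most $u_t(\alpha)$ by (6). A direct calculation gives
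$$(\partial_t-\mathcal A^+)\bar p_t(x,e)=2\bar p_t(x,e)-2|B(x,e)|\,p_t(x)\ge-2\bar p_t(x,e).$$
By the comparison principle, $u_t\le e^{2t}\bar p_t$. This proves (8) for $t\le T_0$.

Let $t\ge T_0$. By Lemma 2(a), the ratios $\rho_t$ associated with $p_t$ satisfy $|\rho_t|\le\kappa/3$. Suppose first that $G$ is not a triangle, and put $v_t(x,e)=w(x,e)p_t(x)$. Then $(\mathcal A^+-\partial_t)v_t(x,e)/p_t(x)$ equals the left side of (7), with $c_j=p_t(x\oplus j)/p_t(x)$, minus
$$w(x,e)\Big(\rho_t(x,e)+\sum_{g\in B(x,e)}\rho_t(x,g)\Big).$$
It is therefore at most $-2\kappa+\kappa=-\kappa$. Since $w\le1$, we get $(\partial_t-\mathcal A^+)(e^{-\kappa t}v_t)\ge0$.

At time $T_0$ we have $u_{T_0}\le e^{2T_0}\bar p_{T_0}\le6e^{2T_0}v_{T_0}$. The comparison principle now gives $u_t\le6e^{2T_0}e^{-\kappa(t-T_0)}v_t$, which implies (8).

If $G$ is a triangle, its three transitions have the form $(E,e)$, and $\mathcal A^-$ has eigenvalues $-1,-1,-4$. The left side of (8) is then at most $3e^{-t}$. There are four covers, and all are equal or adjacent to $E$. So $|\rho_t|\le1$ gives $p_t(E)\ge1/7$, and (8) follows. ∎

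### 3.3 Locating the Cutoff

**An entropy inequality at all times.** For $F>0$, define
$$JF(x)=\sum_{\alpha\ni x}\frac{(\nabla F(\alpha))^2}{\bar F(\alpha)}.$$
The next lemma applies the interpolation method of Bakry and Émery [1] to the estimate (8).

**Lemma 5.** *There is an absolute constant $C_2$ with the following property. Let $\nu=H_t(x,\cdot)$, where $x\in\Omega$ and $t\ge0$. If $F>0$ and $|F(z-e)/F(z)-1|\le1/4$ for all transitions $(z,e)$, then*
$$\operatorname{Ent}_\nu F\le C_2\,\mathbb E_\nu JF. \tag{9}$$
*Moreover, every function $f$ satisfies*
$$\operatorname{Var}_\nu f\le C_2\,\mathbb E_\nu\Gamma f,\qquad \operatorname{Var}_\pi f\le C_2\,\mathbb E_\pi\Gamma f. \tag{10}$$

*Proof.* Let $F_s=H_sF$. By (8),
$$\sum_\beta|K_s(\alpha,\beta)|\bar F(\beta)=\sum_yF(y)\sum_{\beta\ni y}|K_s(\alpha,\beta)|\le C_1e^{-\kappa s}\bar F_s(\alpha).$$
Hence (6) and Cauchy–Schwarz give
$$\frac{(\nabla F_s(\alpha))^2}{\bar F_s(\alpha)}\le C_1e^{-\kappa s}\sum_\beta|K_s(\alpha,\beta)|\frac{(\nabla F(\beta))^2}{\bar F(\beta)}.$$
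Sum over $\alpha\ni z$ and apply (8) again, using the symmetry of $K_s$ and $H_s$. The result is
$$JF_s(z)\le C_1^2e^{-2\kappa s}H_s(JF)(z).$$

Differentiating $H_{t-s}(F_s\log F_s)(x)$ in $s$ gives $\operatorname{Ent}_\nu F=\int_0^tH_{t-s}\Psi_s(x)\,ds$, where
$$\Psi_s(z)=\sum_{y\sim z}\Big(F_s(y)\log\frac{F_s(y)}{F_s(z)}-F_s(y)+F_s(z)\Big)\le\sum_{y\sim z}\frac{(F_s(y)-F_s(z))^2}{F_s(z)}.$$
By Lemma 2(b), $F_s(y)\le2F_s(z)$ whenever $y\sim z$. Thus $\Psi_s\le3JF_s$, and (9) holds with $C_2=3C_1^2/(2\kappa)$.

For (10), take $F=1+\varepsilon f$ and let $\varepsilon\to0$. Then let $t\to\infty$. ∎

**From overlap to an $L^2$ bound.** The first inequality in (10) is the type of hypothesis used in [19] to bound the mixing window. Inequality (9) also locates the window. We use Gross's method [10] of varying an exponent with time, with the entropy taken under the current law of the chain.

**Lemma 6.** *Let $h_t=H_t(x,\cdot)/\pi$. There is an absolute constant $C_3$ such that, for all $t\ge0$,*
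$$\mathbb E_\pi h_{t+C_3}^2\le\big(1-d_{tv}(H_t(x,\cdot),\pi)\big)^{-2}.$$

*Proof.* For $q\in[1/2,2]$ and $s\ge T_0$, let
$$M=\mathbb E_\pi h_s^q,\qquad R(q,s)=\frac{\log M}{q-1},\qquad \mathcal I=\frac{\mathbb E_\pi[h_s^q\,\Gamma\log h_s]}M .$$
The Rényi divergence $R$ extends smoothly to $q=1$, so it suffices to estimate its derivatives for $q\ne1$.

Put $\nu=h_s\pi$ and $F=h_s^{q-1}$. By Lemma 2(a), $F$ satisfies the hypothesis of Lemma 5. The mean value theorem gives $JF\le2(q-1)^2F\,\Gamma\log h_s$. Hence
$$\partial_qR=\frac{\operatorname{Ent}_\nu F}{(q-1)^2M}\le2C_2\mathcal I .$$

For $y\sim z$, the ratio $h_s(y)/h_s(z)$ lies in $[1/2,2]$. The mean value theorem in the variable $\log h_s$ therefore gives
$$(h_s(y)-h_s(z))\,\frac{F(y)-F(z)}{q-1}\ge\frac14h_s(z)^q\big(\log h_s(y)-\log h_s(z)\big)^2 .$$
Since $\partial_sh_s=Lh_s$, it follows that
$$\partial_sR=-\frac q{2M}\sum_z\pi(z)\sum_{y\sim z}(h_s(y)-h_s(z))\frac{F(y)-F(z)}{q-1}\le-\frac{\mathcal I}{16}.$$

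Thus $R$ is non-increasing along the line $s=t+T_0+32C_2(q-\frac12)$. With $C_3=T_0+48C_2$, we obtain
$$\log\mathbb E_\pi h_{t+C_3}^2=R(2,t+C_3)\le R(\tfrac12,t+T_0)=-2\log\mathbb E_\pi\sqrt{h_{t+T_0}}.$$
Finally, $\mathbb E_\pi\sqrt{h_s}\ge\mathbb E_\pi\min(h_s,1)=1-d_{tv}(H_s(x,\cdot),\pi)$, and this last quantity is non-decreasing in $s$. ∎

**The window.** By (10), $\operatorname{Var}_\pi f\le4C_2m\langle f,(I-P)f\rangle_\pi$. So (3) gives
$$\chi_x(k+l)\le e^{-l/(2C_2m)}\chi_x(k). \tag{11}$$
Since $\chi_x(t_x)\le1$, this proves the upper bound in (1).

For the lower bound we pass between discrete and continuous time. From $\sigma_i\le e^{\sigma_i-1}$ we get
$$1+\chi_x(k)\le\mathbb E_\pi h_{k/(2m)}^2. \tag{12}$$
Also $H_{k/(2m)}=\mathbb E\,P^{\Pi}$, where $\Pi$ is a Poisson variable with mean $k$. The median of $\Pi$ is $k$, and $d_x$ is non-increasing. Hence
$$1-d_{tv}(H_{k/(2m)}(x,\cdot),\pi)\ge\tfrac12(1-d_x(k)).$$
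Take $k=\tau_x(\delta)$. Lemma 6 and (12) give $\chi_x(k+\lceil2mC_3\rceil)\le4/(1-\delta)^2$. By (11), $t_x\le\tau_x(\delta)+O(m\log\frac2{1-\delta})$, which proves (1).

**The order of $t_*$.** Summing (8) over $y$ gives $\sum_\beta|K_t(\alpha,\beta)|\le C_1e^{-\kappa t}$. Any two covers are joined, through their union, by at most $m_0$ transitions. Applying (6) to indicator functions yields
$$d_{tv}(H_t(x,\cdot),\pi)\le C_1m_0e^{-\kappa t}.$$
The upper bound in (2) now follows from Lemma 6, (12), and (11).

For the lower bound, let $e$ be a free edge and put $f_e(z)=\mathbf 1[e\notin z]-a_e$. By Lemma 1, $1/5\le a_e\le1/2$. Therefore
$$\|f_e\|_2^2=a_e(1-a_e)\ge\frac4{25},\qquad \langle f_e,(I-P)f_e\rangle_\pi=\frac{a_e}{2m}\le\frac{\|f_e\|_2^2}m .$$
Jensen's inequality in the spectral decomposition gives $\langle f_e,P^kf_e\rangle_\pi\ge\frac4{25}(1-1/m)^k$.

Let $F_x=\sum_ef_e(x)f_e$, where the sum is over free edges. Averaging $P^kF_x(x)$ over $x\sim\pi$ shows that some cover $x$ satisfies
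$$P^kF_x(x)\ge\tfrac4{25}m_0(1-1/m)^k.$$
On the other hand, $\mathbb E_\pi F_x=0$ and $\Gamma F_x\le m_0$. Cauchy–Schwarz and (10) give $P^kF_x(x)\le\sqrt{C_2m_0\chi_x(k)}$.

At $k=t_*$ we have $\chi_x(k)\le1$, so $(1-1/m)^{t_*}=O(m_0^{-1/2})$. Since $-\log(1-1/m)\le1/(m-1)$, we conclude that $t_*\ge\frac12m\log m_0-O(m)$. Theorem 1 is proved. ∎

### 3.4 Canonical Flow for Weighted Covers

We now work with an arbitrary instance.

**Marked covers.** A *half-edge* is a pair $(e,v)$ with $v\in e\cap U$. A *marked cover* $\hat x$ is an edge set $x$ in which some half-edges are marked, with an odd number of marks at each vertex of $U$. The parity condition forces $x$ to be a cover. This use of random parity constraints is adapted from McQuillan's treatment of not-all-equal constraints [17].

Draw $X\sim\pi$ and choose its marks uniformly at random. There are $2^{\deg_X(v)-1}$ choices at each $v\in U$. So the resulting marked cover has the law
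$$\hat\pi(\hat x)\propto\prod_{e\in x}\lambda_e2^{-|e\cap U|}.$$
Each factor lies in $[\lambda/4,1]$, and the weight does not depend on the marks. The *state* of an edge records whether it is present and how it is marked. An edge has at most five states.

**Cycle/path decomposition.** Let $\hat X,\hat Y$ be independent with law $\hat\pi$. Call a half-edge *split* if it is marked in exactly one of them. Every vertex of $U$ has an even number of split half-edges. Using a fixed order at that vertex, pair the first split half-edge with the second, the third with the fourth, and so on.

Each edge has at most two half-edges, so the pairs link the edges of $X\cup Y$ into edge-disjoint *trails*. A trail is either open or closed. An edge with no split half-edge is an open trail by itself.

To *swap* an edge is to exchange its states in $\hat X$ and $\hat Y$. Swapping all the edges of a trail $Q$ preserves the parities, the product weight, and the decomposition. We write $X^Q$ for the first cover after this swap.

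**Lemma 7.** *Fix a cover $z$ and an edge $g\in z$. Let $\ell$ be the number of edges in the trail through $g$ if that trail is open, and let $\ell=0$ if it is closed. Then*
$$\mathbb E[\ell\mid X=z]=O(\lambda^{-1}),\qquad\mathbb E[\ell^2\mid X=z]=O(\lambda^{-2}).$$

*Proof.* All probabilities below are conditional on $X=z$. Fix an endpoint $v$ of $g$, and follow the trail from $g$ in the direction of $v$. Let $\ell_v$ be the number of further edges before the trail ends, with $\ell_v=\infty$ if it is closed. We show that, for every $k\ge0$,
$$\Pr(k<\ell_v<\infty)\le\frac{24}\lambda\Pr(\ell_v=k). \tag{13}$$

Suppose $k<\ell_v<\infty$, and list the edges encountered as $g=g_0,g_1,\dots$. Let $i$ be the half-edge through which the trail leaves $g_k$, and let $i'$ be its partner. In the fixed order at their common vertex, move from $i$ towards $i'$. Let $i^*$ be the first half-edge after $i$ whose edge lies in $X\cup Y$; possibly $i^*=i'$. We modify the pair of marked covers as follows.

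* If the edges of $i$ and $i^*$ both lie in $X$, toggle the marks on $i$ and $i^*$ in $\hat X$.
* Otherwise, one of the two edges lies in $Y$. Add the other to $Y$ if it is missing, and toggle the marks on $i$ and $i^*$ in $\hat Y$.

This preserves the parities, the set $X$, and the set $X\cup Y$. It multiplies the weight by at least $\lambda/4$.

No split half-edge lies strictly between $i$ and $i'$. So the pair $\{i,i'\}$ either disappears or is replaced by $\{i^*,i'\}$, and all other pairs are unchanged. In particular, the modified configuration has $\ell_v=k$.

From the modified configuration we can recover $i$ by following the trail. There are two possible directions to $i^*$, and three possibilities for which edge, if any, was added. The map is therefore at most 6-to-1, and (13) follows.

By (13), $\Pr(k\le\ell_v<\infty)\le(1+\lambda/24)^{-k}$. On an open trail through $g=uv$ we have $\ell=1+\ell_u+\ell_v$, which gives both bounds. ∎

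**Processing a trail.** A *listing* of a trail $Q$ is a sequence $e_1,\dots,e_\ell$ of its edges in order along the trail. An open trail has at most two listings, and a closed trail has $2\ell$. We split the flow from $X$ to $X^Q$ equally among the listings.

Fix a listing, and let $X_j$ be the first edge set after swapping $e_1,\dots,e_j$. For $1\le j<\ell$, let $v_j$ be the vertex at which $e_j$ is paired with $e_{j+1}$. If $Q$ is closed, let $v_0$ be the vertex at which $e_\ell$ is paired with $e_1$, and put $S_0=\{e_1\}$. If $Q$ is open, put $S_0=\emptyset$. Define
$$Z_j=X_j\cup\{e_j\}\cup S_0,\qquad Z_j'=Z_j\cup\{e_{j+1}\}.$$
The canonical path is
$$X,\ Z_1,\ Z_1',\ Z_2,\ \dots,\ Z_{\ell-1}',\ Z_\ell,\ X^Q\cup S_0,\ X^Q. \tag{14}$$

Consecutive sets in (14) are equal or differ in one edge of $Q$. There are at most $3\ell$ steps, and each edge changes at most three times.

After $j<\ell$ swaps, parity can fail only at $v_j$ and, for a closed trail, at $v_0$. These vertices are covered by $e_j$ and $e_1$, respectively. After $\ell$ swaps, all parities are correct. Hence every set in (14) is a cover.

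### 3.5 Analyzing the Congestion

Let $D(f)=\sum_{(z,g)}\pi(z)(\nabla f(z,g))^2$, where the sum is over all transitions.

**Lemma 8.** *In every instance, every function $f$ satisfies*
$$\mathbb E\sum_Q|Q|\,\big(f(X)-f(X^Q)\big)^2=O(\lambda^{-4})\,D(f),$$
*where the sum is over the trails of $(\hat X,\hat Y)$.*

*Proof.* Apply Cauchy–Schwarz along (14) and average over the listings. Each use of a transition $(z,g)$, for a given listing, then contributes $(\nabla f(z,g))^2\hat\pi(\hat X)\hat\pi(\hat Y)$ times a coefficient. The coefficient is at most $3\ell^2$ for an open trail and at most $3\ell/2$ for a closed trail. We bound the total by an encoding, in the manner of Jerrum and Sinclair [12].

The larger end $z$ of the transition is one of $Z_j$, $Z_j'$, or $X^Q\cup S_0$. Write it accordingly as $z=X_j\cup S$, where $S$ is $\{e_j\}\cup S_0$, $\{e_j,e_{j+1}\}\cup S_0$, or $S_0$. In the last case $j=\ell$. Starting from $(\hat X,\hat Y)$, do the following.

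1. Swap $e_1,\dots,e_j$. Add every edge of $S$, unmarked, to any copy that lacks it.
2. If $j<\ell$, toggle the mark on $(e_j,v_j)$ in both copies.
3. If $Q$ is closed, toggle $(e_\ell,v_0)$ in a copy that contains $e_\ell$. Then toggle $(e_1,v_0)$, in the other copy if $j<\ell$ and in the same copy if $j=\ell$.

These toggles are permitted because the edges of $S$ are present in both copies. They restore all parities, so the result is a pair $(\hat X',\hat Y')$ of marked covers with $X'=z$.

Steps 1 and 2 do not change the set of split half-edges. Step 3 removes exactly the pair joining $e_\ell$ to $e_1$. Thus, in the new decomposition, the trail through $g$ is the *open* trail $e_1,\dots,e_\ell$.

Every edge of $S$ was already present in at least one copy, so at most $|S|$ edges are added. The product weight is therefore multiplied by at least $(\lambda/4)^2$ if $Q$ was open, and by at least $(\lambda/4)^3$ if $Q$ was closed.

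Given $g$ and $(\hat X',\hat Y')$, only $O(1)$ original configurations, listings, and steps are possible. To recover them, it suffices to specify:

* the direction of the trail through $g$, and whether it was originally closed;
* which of the at most three steps changing $g$ was used, which determines $j$ and $S$;
* the original states, in both copies, of the at most four edges in $S\cup\{e_\ell\}$.

The total coefficient of $(\nabla f(z,g))^2$ is therefore at most
$$O(1)\,\pi(z)\,\mathbb E\big[\lambda^{-2}\ell^2+\lambda^{-3}\ell\ \big|\ X=z\big],$$
with $\ell$ as in Lemma 7. That lemma bounds this by $O(\lambda^{-4})\pi(z)$. ∎

**From trails to mixing.** The remaining argument is the local flipping coupling and local-to-global step of Chen, Feng, Ju, Miao, Yin, and Zhang [6]. We include it for completeness. Write $X_e=\mathbf 1[e\in X]$, and let $Q(e)$ be the trail containing $e$.

Suppose $a_e>0$. Swapping $Q(e)$ is a measure-preserving bijection from the event $\{e\in X\setminus Y\}$ to the event $\{e\in Y\setminus X\}$. Both events have probability $a_e(1-a_e)$. Conditional on the first, $X$ has law $\pi(\cdot\mid X_e=1)$, and $X^{Q(e)}$ has law $\pi(\cdot\mid X_e=0)$.

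Put $\phi(b)=\mathbb E[f(X)^2\mid X_e=b]^{1/2}$. The triangle inequality in $L^2$ gives
$$a_e(1-a_e)(\phi(1)-\phi(0))^2\le\mathbb E\Big[\mathbf 1[e\in X\setminus Y]\,\big(f(X)-f(X^{Q(e)})\big)^2\Big].$$
By Lemma 1, the fraction in (5) is $O(\log(2/\lambda))$. Sum over $e$, noting that edges with $a_e=0$ contribute no entropy. Lemma 8 then gives
$$\sum_e\operatorname{Ent}\mathbb E[f(X)^2\mid X_e]\le\Lambda_0D(f),\qquad\Lambda_0=O\big(\lambda^{-4}\log(2/\lambda)\big), \tag{15}$$
in every instance.

We claim that $\operatorname{Ent}_\pi f^2\le\Lambda_0D(f)$ in every instance, and prove it by induction on $m$. The case $m=0$ is trivial. Let $D_e(f)$ be the part of $D(f)$ coming from transitions that change $e$. Apply the chain rule for entropy, and then the induction hypothesis to the instances obtained by conditioning on $e$. This gives
$$\operatorname{Ent}_\pi f^2\le\operatorname{Ent}\mathbb E[f(X)^2\mid X_e]+\Lambda_0\big(D(f)-D_e(f)\big).$$
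Summing over $e$ and using (15), we get $m\operatorname{Ent}_\pi f^2\le m\Lambda_0D(f)$, as claimed.

The chain moves from $z$ to $z-g$ with probability at least $1/(2m)$ for every transition $(z,g)$. Hence $D(f)\le2m\langle f,(I-P)f\rangle_\pi$. Also $\pi_{\min}\ge(\lambda/2)^m$. Applying (4) with $\Lambda=2m\Lambda_0$ proves Theorem 2. ∎

## References

1. Bakry, D., Émery, M.: Diffusions hypercontractives. Séminaire de Probabilités XIX, 177–206 (1985)
2. Bezáková, I., Rummler, W.A.: Sampling edge covers in 3-regular graphs. MFCS (2009)
3. Bubley, R., Dyer, M.: Graph orientations with no sink and an approximation for a hard case of #SAT. SODA (1997)
4. Chafaï, D., Joulin, A.: Intertwining and commutation relations for birth–death processes. Bernoulli 19 (2013)
5. Chen, X., Chen, Z., Zhang, X.: Degree-free spectral independence for log-concave Holant measures. arXiv:2609.18835 (2026)
6. Chen, X., Feng, W., Ju, Z., Miao, T., Yin, Y., Zhang, X.: Faster mixing of the Jerrum–Sinclair chain. FOCS, 1007–1028 (2025)
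7. Chen, Z., Gu, Y.: Fast sampling of $b$-matchings and $b$-edge covers. SODA (2024); arXiv:2304.14289
8. Chen, Z., Liu, K., Vigoda, E.: Spectral independence via stability and applications to Holant-type problems. FOCS (2021); arXiv:2106.03366
9. Diaconis, P., Saloff-Coste, L.: Logarithmic Sobolev inequalities for finite Markov chains. Annals of Applied Probability 6, 695–750 (1996)
10. Gross, L.: Logarithmic Sobolev inequalities. American Journal of Mathematics 97, 1061–1083 (1975)
11. Huang, L., Lu, P., Zhang, C.: Canonical paths for MCMC: from art to science. SODA, 514–527 (2016)
12. Jerrum, M., Sinclair, A.: Approximating the permanent. SIAM Journal on Computing 18, 1149–1178 (1989)
13. Lin, C., Liu, J., Lu, P.: A simple FPTAS for counting edge covers. SODA (2014); arXiv:1309.6115
14. Liu, J., Lu, P., Zhang, C.: FPTAS for counting weighted edge covers. ESA (2014)
15. Lubetzky, E., Sly, A.: Cutoff for general spin systems with arbitrary boundary conditions. Communications on Pure and Applied Mathematics 67 (2014)
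16. Luby, M., Vigoda, E.: Fast convergence of the Glauber dynamics for sampling independent sets. Random Structures and Algorithms 15, 229–241 (1999)
17. McQuillan, C.: Approximating Holant problems by winding. arXiv:1301.2880 (2013)
18. Miao, T., Yin, Y.: Sampling matchings in near-linear time. arXiv:2609.21936 (2026)
19. Pedrotti, F., Salez, J.: The local product condition implies cutoff. arXiv:2607.05345 (2026)
20. Salez, J.: Cutoff for non-negatively curved Markov chains. Journal of the European Mathematical Society 26 (2024); arXiv:2102.05597
21. Yang, S., Sly, A.: Information percolation and cutoff for Potts Glauber dynamics. arXiv:2608.26259 (2026)
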